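# A Short Proof of Finiteness for Bounding Linear Programs by Constraint Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dlask and Werner (2024) bound a linear program by moving a feasible dual solution along infeasibility certificates found by constraint propagation. Their finiteness theorem says that the method terminates if the dual is bounded, the certificates come from a finite set, activity of constraints is tested with a fixed positive threshold, and the steps are maximal. We prove this theorem in a few lines by comparing the decrease of the objective with the distance moved, without estimating any step size. The same inequality shows that, for monotone propagation rules, the iterates converge to a fixed point as the threshold tends to zero. We also give direct proofs of their results on Weighted Max-SAT: the characterization of improving directions and, for zero threshold, exactness of the bound on the tractable classes they consider.

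## 1. Introduction

Large linear programs often need only to be bounded, and every feasible dual solution provides a bound. Dlask and Werner (2024) improve such a solution by running constraint propagation on the complementary slackness conditions. Each contradiction yields a direction that lowers the bound. Their scheme generalizes the Virtual Arc Consistency algorithm (Cooper et al., 2010) and the Augmenting DAG algorithm (see Werner, 2007). It can run forever unless nearly active constraints are treated as active. Their Theorem 7 shows that this precaution, together with finitely many directions and maximal steps, ensures termination. This is the general guarantee for the method, and we take it as the main theorem of their paper.

The existing proof, which follows Dlask (2018), is elementary but has two stages. The first bounds the entries of all directions and deduces a lower bound on all step sizes. The second, a separate theorem, turns this into a lower bound on the improvement. Each stage first prunes the set of directions and treats degenerate cases.

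We observe that the step size need not be examined. It depends on how a direction is scaled, whereas a maximal step does not. The distance moved is easier to handle: *the objective falls at least in proportion to the distance moved, and each move is longer than the threshold.* These two facts are the whole proof.

The ingredients have a history. Tseng and Bertsekas (1987) combined a finite set of dual directions with approximate complementary slackness in their relaxation methods for linear programs. Bounding the length of a move by the decrease of a potential is a standard way to prove convergence of iterates (Absil, Mahony, & Andrews, 2005). Voráček and Werner (2024) used it for message passing, with a specially constructed energy. Here the objective itself serves as the potential. The last step of our argument, that a bounded objective cannot fall by a fixed amount forever, is shared with the existing proof.

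Relative to Dlask and Werner (2024), this paper contains the following:

- We prove their Theorem 7 with unchanged hypotheses and obtain their Theorem 6 from the same inequality (Section 3). The proof uses one constant instead of three, no intermediate theorem, and no case distinction.
- Under the hypotheses of Theorem 7 and monotone propagation, we show that decreasing the threshold to zero gives convergence to a single fixed point (Section 3.1).
- We prove their Theorem 8 and the exactness results of their Section 6.5 without auxiliary variables or a reduction to minimum cut (Section 4).

## 2. Linear Optimization by Constraint Propagation

Let $A\in\mathbb R^{m\times n}$ have rows $a_1^T,\dots,a_m^T$. The dual of $\max\{c^Tx\mid Ax\le b\}$ is

$$\min\{b^Ty\mid y\in Y\},\qquad Y=\{y\in\mathbb R^m\mid y\ge0,\ A^Ty=c\}. \tag{1}$$

In Sections 2 and 3 we assume that (1) is feasible and bounded, with optimal value $\beta$. For a threshold $\theta\ge0$, let $I_\theta(y)=\{i\mid y_i\le\theta\}$. Constraint propagation is applied to the system

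$$a_i^Tx\le b_i\quad(i\in I),\qquad a_i^Tx=b_i\quad(i\notin I) \tag{2}$$

with $I=I_\theta(y)$. For $\theta=0$, these are the complementary slackness conditions. When propagation refutes (2), it supplies a Farkas certificate, that is, a *direction* $d\in\mathbb R^m$ with

$$b^Td<0,\qquad A^Td=0,\qquad d_i<0\ \Rightarrow\ y_i>\theta. \tag{3}$$

It will not matter how $d$ is found.

> **Algorithm 1** (Dlask & Werner, 2024). Given $y\in Y$ and $\theta\ge0$, repeat:
> 1. Apply propagation to (2) with $I=I_\theta(y)$. If it finds no contradiction, return $y$.
> 2. Take a direction $d$ satisfying (3) and a step size $\alpha>0$ with $y+\alpha d\ge0$.
> 3. Replace $y$ by $y'=y+\alpha d$.

By (3), every small $\alpha>0$ is admissible, and $y'\in Y$. A largest admissible $\alpha$ exists, since otherwise (1) would be unbounded. It is the one at which a decreasing coordinate first reaches zero. We call this step *maximal*; Dlask and Werner call it optimal.

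## 3. Finiteness and Capacity Scaling

We write $\|\cdot\|$ for the maximum norm.

**Theorem 1** (Dlask & Werner, 2024, Theorem 7). *Let (1) be feasible and bounded. If the directions come from a finite set, $\theta>0$, and all steps are maximal, then Algorithm 1 terminates after finitely many iterations.*

*Proof.* Each of the finitely many directions used has $b^Td<0$, so some $\kappa>0$ satisfies $-b^Td\ge\kappa\|d\|$ for all of them. Multiplying by $\alpha$ shows that every iteration obeys

$$b^Ty-b^Ty'\ \ge\ \kappa\,\|y-y'\|. \tag{4}$$

A maximal step takes a decreasing coordinate to zero, and by (3) that coordinate was above $\theta$. Hence $\|y-y'\|>\theta$. So every iteration lowers the objective by more than $\kappa\theta$, which can happen only finitely often because (1) is bounded. □

Inequality (4) involves neither the threshold nor the step rule, so it also covers the other finiteness theorem of Dlask and Werner.

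**Corollary 1** (Dlask & Werner, 2024, Theorem 6). *Let (1) be feasible and bounded, and let $\theta\ge0$. If the directions come from a finite set and all step sizes are at least some $\alpha_{\min}>0$, then Algorithm 1 terminates after finitely many iterations.*

*Proof.* The finitely many directions used are non-zero, so the distances $\|y-y'\|\ge\alpha_{\min}\|d\|$ are bounded away from zero. Apply (4) as before. □

**Remark 1.** The proof of Theorem 1 uses finiteness of the set of directions only to obtain $\kappa$. The theorem therefore holds for any family of directions on which $-b^Td/\|d\|\ge\kappa>0$. A run started at $y^0$ then has at most $(b^Ty^0-\beta)/(\kappa\theta)$ iterations.

### 3.1 Convergence

Suppose that the outcome of propagation depends only on $I$, and let $\mathcal I$ be the family of sets $I$ for which it finds no contradiction. A point $y\in Y$ is a *fixed point* if $I_0(y)\in\mathcal I$. Propagation is *monotone* if every superset of a member of $\mathcal I$ is in $\mathcal I$, so that relaxing equalities in (2) never creates a contradiction.

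Dlask and Werner (2024, Section 4.2.1) show that, as the threshold decreases to zero, a measure of distance to the set of fixed points tends to zero. Inequality (4) gives convergence of the iterates themselves.

**Theorem 2.** *Let (1) be feasible and bounded, and let propagation be monotone. Run Algorithm 1 with maximal steps for positive thresholds $\theta_1,\theta_2,\ldots$ tending to zero, starting each run at the output of the previous one. If all directions come from one finite set, then the iterates converge to a fixed point.*

*Proof.* Each run is finite by Theorem 1. Summing (4) over all iterations of all runs bounds the total distance moved by $(b^Ty^0-\beta)/\kappa$, where $y^0$ is the initial point. So the iterates converge to some $y^*$ in the closed set $Y$.

Let $z^j$ be the output of run $j$, so that $I_{\theta_j}(z^j)\in\mathcal I$ and $z^j\to y^*$. If $y^*_i>0$, then $z^j_i>\theta_j$ for all large $j$. Hence $I_{\theta_j}(z^j)\subseteq I_0(y^*)$ for large $j$, and monotonicity gives $I_0(y^*)\in\mathcal I$. □

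## 4. LP Relaxation of Weighted Max-SAT

Let $V$ be a finite set of Boolean variables and $C$ a finite set of clauses with weights $w_c>0$. No variable occurs twice in a clause. Let $C_i^+$ and $C_i^-$ be the sets of clauses in which variable $i$ occurs positively and negatively, and write $y(S)=\sum_{c\in S}y_c$. For $x\in[0,1]^V$, let $\ell_c(x)$ be the sum of the literals of $c$, where a positive literal has value $x_i$ and a negative one has value $1-x_i$.

We work with the Lagrangian

$$L(x,y)=\sum_{c\in C}y_c\big(\ell_c(x)-1\big)=\sum_{i\in V}\big(x_i\,y(C_i^+)+(1-x_i)\,y(C_i^-)\big)-y(C).$$

Optimizing the first expression over $y$ and the second over $x$, term by term, gives

$$P(x)=\min_{0\le y\le w}L(x,y)=\sum_{c\in C}w_c\min\{\ell_c(x)-1,\,0\},$$

$$f(y)=\max_{x\in[0,1]^V}L(x,y)=\sum_{i\in V}\max\{y(C_i^+),\,y(C_i^-)\}-y(C).$$

For Boolean $x$, the total weight of satisfied clauses is $w(C)+P(x)$. The LP relaxation maximizes $P$ over $[0,1]^V$, and its dual minimizes $f$ over $0\le y\le w$. These are the primal of (37), with auxiliary variables eliminated, and problem (39) of Dlask and Werner (2024).

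For feasible $x$ and $y$ we have

$$P(x)\le L(x,y)\le f(y). \tag{5}$$

The second inequality is tight exactly when $x$ lies in the set $X(y)\subseteq[0,1]^V$ defined by

$$x_i=1\ \text{ if } y(C_i^+)>y(C_i^-),\qquad x_i=0\ \text{ if } y(C_i^+)<y(C_i^-). \tag{6}$$

The first is tight exactly when every clause satisfies

$$\ell_c(x)\ge1\ \text{ if } y_c<w_c,\qquad \ell_c(x)\le1\ \text{ if } y_c>0. \tag{7}$$

Together, (6) and (7) are their complementary slackness system (40).

### 4.1 Improving Directions

A vector $d$ is an *improving direction* at a feasible $y$ if, for all small $\alpha>0$, the point $y+\alpha d$ is feasible and $f(y+\alpha d)<f(y)$. The following proof verifies a piecewise-affine case of the formula of Danskin (1967) for the derivative of a maximum.

**Theorem 3** (Dlask & Werner, 2024, Theorem 8). *Let $0\le y\le w$. Let $d\in\mathbb R^C$ satisfy $d_c\ge0$ when $y_c=0$ and $d_c\le0$ when $y_c=w_c$. Then the inequality $\sum_c d_c(1-\ell_c(x))\le0$ has no solution in $X(y)$ if and only if $d$ is an improving direction at $y$.*

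*Proof.* For small $\alpha>0$, the sign conditions make $y+\alpha d$ feasible. The strict inequalities in (6) also persist, so $X(y+\alpha d)\subseteq X(y)$. Therefore

$$f(y+\alpha d)=\max_{x\in X(y)}L(x,y+\alpha d)=f(y)+\alpha\max_{x\in X(y)}L(x,d).$$

The last maximum is negative exactly when no $x\in X(y)$ satisfies $L(x,d)\ge0$, which is the inequality in the statement. □

### 4.2 Tightness of the Bound on Tractable Classes

Propagation starts from the partial assignment (6), under which each literal is true, false, or free. It applies the following rules of Dlask and Werner until it finds a contradiction or nothing changes:

1. If $y_c<w_c$, one literal of $c$ is free, and the others are false, make the free literal true.
2. If $y_c<w_c$ and all literals of $c$ are false, report a contradiction.
3. If $y_c>0$ and exactly one literal of $c$ is true, make its free literals false.
4. If $y_c>0$ and at least two literals of $c$ are true, report a contradiction.

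The rules lose no solution of (6)–(7). A feasible $y$ is a *fixed point* if they end without a contradiction. As in the argument of Dlask and Werner, the threshold is zero here.

A clause is *2-monotone* if it has at most one positive and at most one negative literal. The *incidence graph* joins each clause to its variables. Cases (b)–(d) below are the tractable classes considered in their Section 6.5, where (b) and (d) come from Creignou (1995) and Khanna and Sudan (1996). Case (a) is their Remark 13.

**Theorem 4.** *Suppose that one of the following holds:*

*(a) $y$ is a fixed point and every clause has at most two literals;*

*(b) $y$ is a fixed point and every clause is 2-monotone;*

*(c) $y$ is a fixed point and the incidence graph is acyclic;*

*(d) $y=0$, and either every clause has a negative literal or every clause has a positive literal.*

*Then (6)–(7) has a solution and $y$ is optimal for the dual. In cases (b)–(d), the solution can be taken Boolean and $w(C)+f(y)$ is the optimal value of the Max-SAT instance.*

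*Proof.* A solution $x$ of (6)–(7) has $P(x)=f(y)$, so by (5) it suffices to construct one. In case (d), the system asks only that all clauses be satisfied, and a constant assignment does this.

In the other cases, keep the values fixed by propagation. Call a clause *open* if it has no true literal and at least two free ones. Any other clause satisfies (7) whatever values in $[0,1]$ the free variables take:

- If it has a true literal, then $\ell_c\ge1$. If also $y_c>0$, rules 3 and 4 ensure that its other literals are false, so $\ell_c=1$.
- Otherwise it has at most one free literal, so $\ell_c\le1$. Moreover $y_c=w_c$, since neither rule 1 nor rule 2 applies.

It remains to achieve $\ell_c=1$ in every open clause. In case (a), set all free variables to $\frac12$. In case (b), set them all to $0$, since an open clause consists of one positive and one negative literal.

In case (c), consider the forest on the free variables and open clauses. Root each tree at a variable, set the roots to $0$, and proceed away from them. When a clause is reached, its parent has a value and its children, of which there is at least one, do not. Choose their values so that exactly one literal of the clause is true. □

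Fixed points always exist. By LP duality, an optimal pair $(x,y)$ has $P(x)=f(y)$, hence solves (6)–(7), and so propagation at $y$ finds no contradiction. Thus the LP relaxation is tight for the classes in (b)–(d).

The value $\frac12$ in case (a) is the choice of Dlask and Werner (2024, Remark 13). The constant assignment in (b) is the familiar device for Horn formulas (Dowling & Gallier, 1984), and the traversal in (c) is that of Freuder (1982). The reduction to open clauses lets one argument serve all three cases.

**Remark 2.** Dlask and Werner also argue case (d) only at $y=0$, where their algorithm starts and immediately stops. It does not extend to all fixed points. Take the clauses $\neg x_1\vee\neg x_2\vee x_3$ and $x_1\vee x_2\vee\neg x_3$, both of weight 2, and let $y=(1,1)$. No variable is fixed and no rule applies, yet $f(y)=1>0=f(0)$.

## 5. Conclusion

Finiteness of the method of Dlask and Werner follows from two separate facts. A finite set of directions bounds the total distance that the iterates can travel, and a positive threshold makes every maximal step cover a fixed distance. The first fact is independent of the threshold, which is why it also gives convergence of the iterates under capacity scaling. For Weighted Max-SAT, the improving directions and the exactness results follow from the two inequalities in (5) and an explicit completion of the propagated assignment.
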